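# On the role of the normal random intercept in the model-based analysis of cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-randomized trials are commonly analyzed with a random-intercept model and its model-based standard error. For the linear model under 1:1 allocation, this standard error is known to survive arbitrary misspecification. We ask whether the reason is linearity or normality. For testing the hypothesis of no treatment effect, we prove that it is normality. With a normal random intercept, the model-based Wald, score and likelihood ratio tests are asymptotically valid for any smooth outcome model and any allocation ratio, however the model is misspecified. We then prove the converse for logistic, Poisson and linear models: a regular family of random-intercept distributions has this property if and only if it is locally closed under the addition of independent normal noise. In the logistic model, the normal is the only such scale family as soon as clusters have three members. Away from the null hypothesis, linearity is needed as well. Among the usual canonical-link models, only the normal linear model under 1:1 allocation has a model-based variance that is never asymptotically too small. We also give a finite-sample guarantee for the score test, and show that penalized quasi-likelihood preserves validity under the null whereas the Laplace approximation need not.

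## 1 Introduction

A cluster-randomized trial (CRT) assigns whole groups of individuals to treatment. Its primary analysis is often a mixed model with a cluster-level random intercept, and the reported p-value is often computed from the inverse information matrix. This calculation relies on the equality between the variance of the score and the expected curvature of the log-likelihood. The equality generally fails when the model is wrong (White, 1982), which is why sandwich variances are recommended.

### 1.1 Mixed models under misspecification: A short review

Wang et al. (2021) found an exception. For the linear mixed-model analysis of covariance (ANCOVA) with 1:1 allocation and non-informative enrollment, their Theorem 1(c) shows that the model-based variance of the treatment effect estimator is consistent under arbitrary misspecification. Later extensions to other estimands (Wang et al., 2022) and to stepped wedge designs (Wang et al., 2024) use sandwich variances, and their robustness results for mixed models concern linear working models.

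Less is known for generalized linear mixed models. When the random-effects distribution is misspecified, a coefficient that equals zero is still estimated consistently (Neuhaus et al., 1992; Litière et al., 2007). This result centers the test statistic but does not determine its variance. Evidence on type I error has come mainly from simulation (Litière et al., 2007; Qiu et al., 2022), and McCulloch and Neuhaus (2011) review the debate over whether the assumed distribution matters. In generalized linear models without random effects, tests of no treatment effect can be made valid by a robust variance (Rosenblum and van der Laan, 2009), but their model-based versions can be anticonservative (Gail et al., 1988).

### 1.2 Linearity or normality?

Mixed-model ANCOVA combines a linear outcome model with a normal random intercept. Which of the two protects its standard error? If it is linearity, then analysts of binary and count outcomes have no protection. If it is normality, then replacing the normal distribution by a more realistic one might remove the protection.

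The proof of Wang et al. (2021) contains a clue, because it uses the likelihood equation for the random-intercept variance. Cox (1983) and Chesher (1984) observed, in the context of testing for overdispersion, that the score for a small amount of random variation in a parameter is the discrepancy in the information equality for that parameter. Our sufficiency results combine their observation with randomization. To our knowledge, this consequence for nonlinear mixed models has not been drawn, and the converse questions have not been studied.

### 1.3 Contributions

First, we show that a normal random intercept makes the model-based tests of no treatment effect valid for any smooth outcome model. Neither equal allocation nor non-informative cluster size is required (Theorem 1). A finite-sample version needs no sampling model at all (Theorem 2).

Second, and as our main result, we determine all regular random-intercept families with this property (Theorem 3). They are those that contain an independent normal component whose variance is free to be estimated. Normal mixtures and the skew-normal family qualify, whereas the $t$, log-gamma and latent class families do not.

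Third, we compute the error of the model-based variance when the treatment does have an effect, and show that the guarantee of Wang et al. (2021) cannot be extended to logistic, Poisson or similar models (Theorem 4).

Section 2 gives the setup. Section 3 presents the robustness results and Section 4 their converses. Section 5 works through an example, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Notation, Assumptions and Random-Intercept Models

### 2.1 Notation and the null hypothesis

There are $m$ clusters. Let $D_i(a)$ collect the size, outcomes and baseline covariates that would be observed in cluster $i$ under assignment $a\in\{0,1\}$, and let $P_a$ be its distribution. We observe the assignment $A_i$ and $D_i=D_i(A_i)$.

**Assumption 1** (Sampling and randomization). The triples $(D_i(0),D_i(1),A_i)$ are independent and identically distributed. Each $A_i$ is Bernoulli with mean $\pi\in(0,1)$ and is independent of $(D_i(0),D_i(1))$.

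Dependence within clusters is unrestricted, and cluster size may be related to the outcomes. The hypothesis of no treatment effect is
$$H_0:\ P_0=P_1 .$$

### 2.2 The working model

Given the cluster size, the covariates and a random intercept $\gamma_i$, the working model assigns to the outcomes the density
$$f(D_i\mid \mu_{A_i}+\gamma_i,\ \psi),\qquad \gamma_i\sim G_\lambda .$$
The treatment coefficient is $\beta_A=\mu_1-\mu_0$, and $\psi$ contains covariate effects and other nuisance parameters. We take $f(D\mid\eta,\psi)$ to be positive and bounded in $\eta$. Examples include mixed-model ANCOVA, probit and ordinal models, and the canonical-link models
$$f(D\mid\eta,\psi)\propto\exp\sum_j\{Y_j\eta_j-b(\eta_j)\},\qquad \eta_j=\eta+\psi^\top X_j. \tag{1}$$

Write $\zeta=(\lambda,\psi)$ and $\theta=(\mu,\zeta)$. With primes denoting derivatives in $\mu$, define
$$L(D;\theta)=\int f(D\mid\mu+u,\psi)\,dG_\lambda(u),\qquad \ell=\log L,\qquad s=\ell',\qquad h=-\ell''.$$
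Note that $L''/L=s^2-h$.

We maximize $\sum_i\ell(D_i;\mu_{A_i},\zeta)$ over $\mu_0,\mu_1\in I$ and $\zeta\in\mathcal Z$, where $\Theta=I\times\mathcal Z$ is a compact box. The model-based variance $\widehat{Var}_{\rm m}$ of $\widehat\beta_A$ is obtained by inverting the observed information, or its fixed-effects block.

We study the Wald statistic $Z_W=\widehat\beta_A/\widehat{Var}_{\rm m}^{1/2}$, the signed root $Z_L$ of the likelihood ratio statistic for $\beta_A=0$, and the score statistic
$$Z_S=\frac{\sum_i(A_i-\pi)\widetilde s_i}{\{\pi(1-\pi)\sum_i\widetilde h_i\}^{1/2}} .$$
Tildes denote evaluation at the fit without a treatment term. The quantity in braces is the observed information for $\beta_A$, averaged over the randomization.

**Assumption 2** (Regularity).

(a) $\ell(D;\cdot)$ is twice continuously differentiable on $\Theta$. It and its first two derivatives are bounded by a function of $D$ that is square integrable under $P_0$ and $P_1$.

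(b) $E\,\ell(D;\mu_A,\zeta)$ has a unique maximizer $(\mu_0^*,\mu_1^*,\zeta^*)$, and $\mu_0^*,\mu_1^*$ are interior to $I$.

(c) The expected negative Hessian at the maximizer is positive definite.

No part of the working model is assumed correct. We call the maximizer *interior* if $\zeta^*$ is also interior to $\mathcal Z$.

### 2.3 Normal-closed families

A family $\{G_\lambda:\lambda\in\Lambda\}$, with $\Lambda\subset\mathbb R^k$ open, is **normal-closed** if for every $\lambda$ there is a continuously differentiable curve $(a(r),\lambda(r))$, $0\le r<r_0$, starting at $(0,\lambda)$, such that
$$G_\lambda*N(0,r)\ \text{ is }\ G_{\lambda(r)}\ \text{ translated by }a(r).$$
The translation is absorbed by the fixed intercept. The family $N(0,\tau^2)$ is normal-closed. So is any family of the form $N(0,\tau^2)*G_\nu$ with $\tau^2$ and $\nu$ varying freely, such as normal mixtures and the skew-normal family.

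## 3 Results on the Robustness of Model-Based Tests

### 3.1 Robustness for general outcome models

Under $H_0$ we have $\mu_0^*=\mu_1^*=:\mu^*$. Evaluating at $\theta^*=(\mu^*,\zeta^*)$, let
$$\kappa=E(s^2)/E(h).$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 and $H_0$ hold.*

*(a) The statistics $Z_W$, $Z_L$ and $Z_S$ differ by $o_p(1)$ and converge in distribution to $N(0,\kappa)$.*

*(b) If the random-intercept family is normal-closed and the maximizer is interior, then $\kappa=1$.*

*(c) If the random intercept is $N(0,\tau^2)$ and the maximizer has $\tau^2=0$, then $\kappa\le1$.*

Part (a) is a standard type of expansion. It shows that the nominal level-$\alpha$ tests have limiting size $2\{1-\Phi(z_{1-\alpha/2}/\sqrt\kappa)\}$, so they are valid exactly when $\kappa\le1$.

For a normal random intercept, parts (b) and (c) come from the heat equation
$$\frac{\partial\ell}{\partial\tau^2}=\frac{L''}{2L}=\frac{s^2-h}{2}. \tag{2}$$
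Estimating $\tau^2$ therefore enforces the information equality for the intercept, whatever generated the data. Under $H_0$, randomization transfers this equality to the treatment coefficient and makes that coefficient orthogonal to all other parameters. When $\kappa=1$, the model-based and sandwich Wald statistics are asymptotically equivalent under $H_0$, and hence under contiguous alternatives.

### 3.2 A finite-sample guarantee

We now treat $D_1,\dots,D_m$ as fixed and unaffected by the assignment. Only the independent Bernoulli($\pi$) assignments are random.

**Theorem 2.** *Let $(\widetilde\mu,\widetilde G,\widetilde\psi)$ be any function of $(D_1,\dots,D_m)$ such that, for all small $r>0$, replacing $\widetilde G$ by $\widetilde G*N(0,r)$ does not increase the likelihood. Suppose that $\widetilde s_i$ and $\widetilde h_i$ exist and that not all $\widetilde s_i$ vanish.*

*(a) $Z_S$ has mean zero and variance at most one. The variance equals one if $\widetilde G=N(0,\widetilde\tau^2)$ and $\widetilde\tau^2>0$ solves its likelihood equation.*

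*(b) For every $z>0$,*
$$P(|Z_S|\ge z)\le 2\{1-\Phi(z)\}+\frac{1.12}{\sqrt{\pi(1-\pi)}}\,\frac{\sum_i|\widetilde s_i|^3}{(\sum_i\widetilde s_i^2)^{3/2}} .$$
*If $\pi=1/2$, then also $P(|Z_S|\ge z)\le2e^{-z^2/2}$.*

Theorem 2 allows arbitrary cluster sizes, dependence between clusters and a multimodal likelihood. It also covers the nonparametric maximum likelihood estimator of the mixing distribution. Braun and Feng (2001) calibrated mixed-model scores by permutation. Theorem 2 shows that, with a normal random intercept and $\widetilde\tau^2>0$, the model's own information already equals the randomization variance of the score.

### 3.3 Extension to approximate likelihoods

Consider model (1) with a normal random intercept, and write $t=\tau^2>0$. Let
$$q(D;\theta)=\max_\gamma\{\log f(D\mid\mu+\gamma,\psi)-\gamma^2/(2t)\}.$$
With $\widehat\eta_j$ the linear predictors at the maximizing $\gamma$, put $W_l=\sum_jb^{(l)}(\widehat\eta_j)$ and $\rho=(1+tW_2)^{-1}$.

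Penalized quasi-likelihood (PQL; Breslow and Clayton, 1993) maximizes $\sum_iq$ over the fixed effects and estimates $t$ from a working linear mixed model. We consider its maximum likelihood version with dispersion one. The Laplace approximation instead maximizes the sum of $\ell_{\rm LA}=q+\frac12\log\rho$ over all parameters.

**Proposition 1.** *Suppose that Assumption 1 and $H_0$ hold.*

*(a) Suppose that $q$ satisfies Assumption 2(a), and that the PQL estimate converges in probability to an interior point at which the fixed-effects information is positive definite. Then the PQL Wald statistic converges in distribution to $N(0,1)$.*

*(b) Suppose that $\ell_{\rm LA}$ satisfies Assumption 2 with an interior maximizer. Then the three Laplace statistics converge in distribution to $N(0,\kappa_{\rm LA})$, where*
$$\kappa_{\rm LA}=1+\frac{E\{\tfrac54t^2W_3^2\rho^4-\tfrac12tW_4\rho^3\}}{E(-\ell_{\rm LA}'')}.$$
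*In the logistic model, $\kappa_{\rm LA}>1$ whenever the limiting fitted conditional probabilities all lie in $[0.22,0.78]$.*

The cruder approximation is thus the one that keeps the asymptotic level. The Laplace error is mainly a concern for small clusters, since in the logistic model the expression in braces is at most $7\rho^2/4$ in absolute value.

## 4 The Limits of Robustness

### 4.1 Can the normal random intercept be replaced?

To show that a family is not robust, it suffices to consider trials with no covariates and a common cluster size $n$. Recall that $\lambda$ has dimension $k$. We consider three outcome models:

- the logistic model, with $n\ge k+2$;
- the Poisson log-linear model, with $n\ge1$;
- the normal linear model with unknown residual variance $\sigma^2$, with $n\ge2$.

A Schwartz function is a smooth function that, together with all its derivatives, decays faster than every power.

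**Assumption 3** (Regularity when the working model is true).

(a) The map $(\mu,\lambda)\mapsto\int g(\mu+u)\,dG_\lambda(u)$ is twice continuously differentiable whenever $g'$ is a Schwartz function.

(b) The working model is identified and has nonsingular Fisher information. The identity $\int L=1$ can be differentiated twice under the integral. Assumption 2(a) holds on every compact box under every member of the model.

**Theorem 3.** *For any of the three outcome models, under Assumptions 1 and 3, the following are equivalent.*

*(i) $\kappa\le1$ for every $\Theta$ and every null distribution that satisfies Assumption 2 with an interior maximizer.*

*(ii) $\kappa=1$ in all these cases.*

*(iii) The random-intercept family is normal-closed.*

*When these statements hold, every $G_\lambda$ is the convolution of a nondegenerate normal distribution with another distribution.*

*When they fail, there is a member $P_{\theta_0}$ of the working model with the following property. For every $\Theta$ containing $\theta_0$ in its interior, (i) is violated by distributions whose density ratios to $P_{\theta_0}$ are uniformly as close to one as desired.*

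In particular, no family is always valid and sometimes strictly conservative at an interior maximizer. The theorem also gives a quick check. A distribution with a normal factor has a characteristic function bounded in modulus by $e^{-c\xi^2}$ for some $c>0$. This excludes the $t$, logistic, Laplace, log-gamma and finitely supported distributions, whether or not their shape parameters are estimated.

For scale families in the logistic model, Assumption 3 holds automatically, and the cluster size threshold is sharp.

**Corollary 1.** *In the logistic model, let $\gamma_i=\tau U_i$ with $\tau>0$ unknown, where $U_i$ has any fixed nondegenerate distribution.*

*(a) If $n=2$, statement (ii) holds for every such distribution.*

*(b) If $n\ge3$, statement (i) holds if and only if $U_i$ is normal.*

*(c) If $n\ge3$ and $U_i$ is non-normal with infinite support, then (i) is violated by a logistic random-intercept model that differs from the working model only in its mixing distribution.*

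No density or moments are required of $U_i$.

### 4.2 Does the model-based variance remain valid when the treatment has an effect?

Return to the general outcome model, with a normal random intercept. Let $v$ be the asymptotic variance of $\sqrt m\{\widehat\beta_A-(\mu_1^*-\mu_0^*)\}$. Let $v_{\rm m}$ be the limit of $m\widehat{Var}_{\rm m}$ when the full information is inverted.

Put $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $E_a$ denote expectation under $P_a$, with functions evaluated at $(\mu_a^*,\zeta^*)$. Define
$$h_a=E_a(h),\quad e_a=E_a(s^2-h),\quad c_a=-\frac{E_a(\partial_\zeta s)}{h_a},\quad u_a=\partial_\zeta\ell-c_as,\quad d_a=\frac{E_a(su_a)}{h_a},$$
$$K=-\sum_a\pi_a\{E_a(\partial^2_\zeta\ell)+h_ac_ac_a^\top\},\qquad\Sigma=\sum_a\pi_aE_a(u_au_a^\top),\qquad z=K^{-1}(c_1-c_0).$$

**Theorem 4.** *(a) Under Assumptions 1 and 2 with an interior maximizer,*
$$v-v_{\rm m}=(e_1-e_0)\left(\frac{\pi_0}{\pi_1h_1^2}-\frac{\pi_1}{\pi_0h_0^2}\right)-2z^\top(d_1-d_0)+z^\top(\Sigma-K)z. \tag{3}$$

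*(b) Consider model (1) without covariates and with common cluster size $n\ge4$. Let $b$ be the cumulant function of a nondegenerate distribution, with $|b(\eta)|\le Ce^{C|\eta|}$ on $\mathbb R$ for some $C$. Then $v\le v_{\rm m}$ for all $\Theta$ and $(P_0,P_1)$ as in (a) if and only if $\pi=1/2$ and $b$ is quadratic, that is, the outcome model is normal and linear. In that case $v=v_{\rm m}$.*

The growth condition covers binomial, Poisson and normal outcomes. Inverting only the fixed-effects block cannot increase the reported variance, so it does not repair the failures in (b).

Equation (3) shows what equal allocation contributes. When $\pi=1/2$, each term is a product of two between-arm contrasts that vanish under $H_0$. In this sense the error is of second order in the treatment effect. When $\pi\ne1/2$, the first term has only one such factor.

In the setting of Wang et al. (2021), $h=N/(\sigma^2+N\tau^2)$ for a cluster of size $N$, and $s$ is $h$ times the mean residual. Their sampling assumptions give $h_0=h_1$ and $c_0=c_1$, so (3) recovers their Theorem 1(c).

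### 4.3 Summary

Table 1 collects the conclusions for interior maximizers, under the conditions of the results above.

**Table 1.** Asymptotic behavior of model-based inference under arbitrary misspecification.

| Outcome model | Random intercept | Test of $H_0$, any $\pi$ | Variance at all alternatives |
|---|---|---|---|
| Normal linear | Normal | Exact level | Valid if and only if $\pi=1/2$ |
| Logistic or Poisson | Normal | Exact level, also with PQL | Can be too small |
| Any smooth model | Any normal-closed family | Exact level | No general guarantee |
| Linear, logistic or Poisson | Not normal-closed | Can be anticonservative | Can be too small even under $H_0$ |

## 5 An Analytical Example

The counterexamples in Theorem 3 lie close to the working model, but the failure can be severe. Take the Poisson model with $e^{\gamma_i}$ gamma distributed with mean one and shape $\lambda$. The cluster total $Y^+$ is then negative binomial with mean $\nu=ne^\mu$, and
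$$s=\frac{\lambda(Y^+-\nu)}{\lambda+\nu},\qquad h=\frac{\lambda\nu(\lambda+Y^+)}{(\lambda+\nu)^2}.$$
The intercept equation gives $E(Y^+)=\nu^*$. This yields the familiar dispersion ratio of negative binomial regression (see Lawless, 1987):
$$\kappa=\frac{Var(Y^+)}{\nu^*+\nu^{*2}/\lambda^*}.$$

Start from a member $\theta_0$ of the model that is interior to $\Theta$. In both arms, replace a fraction $\varepsilon$ of clusters by a cluster with total $\lceil\varepsilon^{-2/3}\rceil$.

Apart from a term free of $\theta$, the function $\ell$ and its first two derivatives are $O(1+Y^+)$ on $\Theta$. The expected log-likelihood and these derivatives therefore change by $O(\varepsilon^{1/3})$. For small $\varepsilon$ the maximizer remains unique and interior, and it tends to $\theta_0$. Meanwhile $Var(Y^+)$ is of order $\varepsilon^{-1/3}$.

Hence $\kappa\to\infty$, and the limiting type I error of the Poisson–gamma tests tends to one as $\varepsilon\to0$. By Theorem 1, the Poisson–normal tests keep their level under any null distribution that meets its regularity conditions, however large $Var(Y^+)$ is.

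## 6 Discussion

Normality of the random intercept is usually defended as a convenience that does little harm. For model-based testing in a CRT it has a stronger justification: a normal component with estimated variance is exactly what keeps the level under misspecification. An analyst who wants a more flexible distribution can choose a normal-closed family and retain the guarantee. Other families call for a sandwich variance or a randomization test.

These results have limits. The hypothesis $H_0$ is equality of distributions, which is stronger than a zero average treatment effect, and in a misspecified nonlinear model $\mu_1^*-\mu_0^*$ need not be a marginal causal effect. The guarantees concern the observed information and the randomized treatment coefficient. Theorem 1 requires many clusters, so it does not replace small-sample corrections, and we have not studied finite-sample performance by simulation.

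---

# Supplementary Material

Section A proves the results of Section 3, and Section B proves those of Section 4.

## A Proofs of robustness

### A.1 Proof of Theorem 1

**(a)** Under $H_0$, both $\mu_0^*$ and $\mu_1^*$ maximize $E\,\ell(D;\cdot,\zeta^*)$. Uniqueness forces $\mu_0^*=\mu_1^*$, and $\theta^*$ is also the unique maximizer in the model without treatment.

Reparametrize by $\mu_A=\mu+\beta(A-\pi)$, so that $\beta=\beta_A$. Write $M(\beta,\theta)$ for the total log-likelihood. Assumption 2(a) gives uniform laws of large numbers for $\ell$ and its first two derivatives. Hence the full estimate $(\widehat\beta,\widehat\theta)$ tends to $(0,\theta^*)$ and the null estimate $\widetilde\theta$ tends to $\theta^*$, in probability (van der Vaart, 1998, Theorem 5.7).

Put
$$U_m=m^{-1/2}\sum_i(A_i-\pi)s(D_i;\theta^*),\qquad \iota=\pi(1-\pi)E(h)>0 .$$
Under $H_0$, $A$ is independent of $D$, so $(A-\pi)s(D;\theta)$ has mean zero for every $\theta$. These functions are Lipschitz in $\theta$ with a square-integrable constant, so they form a Donsker class (van der Vaart, 1998, Example 19.7). For any feasible $(\beta_m,\theta_m)\to(0,\theta^*)$ in probability, it follows that
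$$m^{-1/2}\partial_\beta M(0,\theta_m)=U_m+o_p(1),\qquad -m^{-1}\partial^2_\beta M(\beta_m,\theta_m)=\iota+o_p(1). \tag{4}$$
This gives $Z_S=U_m/\sqrt\iota+o_p(1)$.

Expanding the equation $\partial_\beta M(\widehat\beta,\widehat\theta)=0$ in $\beta$ alone gives $\sqrt m\,\widehat\beta=U_m/\iota+o_p(1)$. The limiting information between $\beta$ and $\theta$ is $-E\{(A-\pi)\partial_\theta s\}=0$. Thus $m\widehat{Var}_{\rm m}\to1/\iota$ for either choice of block, and $Z_W=U_m/\sqrt\iota+o_p(1)$.

Let $\check\beta=U_m/(\iota\sqrt m)$. With probability tending to one, $(\check\beta,\widetilde\theta)$ is feasible, and then
$$M(\check\beta,\widetilde\theta)-M(0,\widetilde\theta)\le\tfrac12Z_L^2\le M(\widehat\beta,\widehat\theta)-M(0,\widehat\theta).$$
By (4), both bounds equal $U_m^2/(2\iota)+o_p(1)$. Since $Z_L$ has the sign of $\widehat\beta$, we obtain $Z_L=Z_W+o_p(1)$. Finally, $U_m/\sqrt\iota$ converges in distribution to $N(0,\kappa)$.

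**(b)** Let $Z$ be standard normal. Because $L$ is bounded in $\mu$ and twice differentiable, Taylor's theorem and dominated convergence give, for fixed $D$,
$$E_Z\,L(D;\mu+\sqrt rZ,\zeta)=L\,\{1+\tfrac r2(s^2-h)+o(r)\}. \tag{5}$$
The left side is the likelihood with random-intercept distribution $G_\lambda*N(0,r)$. For a normal-closed family it equals $L(D;\mu+a(r),\lambda(r),\psi)$. Differentiating at $r=0$ yields
$$\tfrac12(s^2-h)=\dot a(0)\,s+\dot\lambda(0)^\top\partial_\lambda\ell .$$
At an interior maximizer the right side has mean zero, so $\kappa=1$.

**(c)** By (5), identity (2) holds at $\tau^2=0$ with a right derivative. The expectation of that derivative is nonpositive at the maximizer. ∎

### A.2 Proof of Theorem 2

By (5), convolving $\widetilde G$ with $N(0,r)$ changes the log-likelihood by $\frac r2\sum_i(\widetilde s_i^2-\widetilde h_i)+o(r)$. Therefore $\kappa_m=\sum_i\widetilde s_i^2/\sum_i\widetilde h_i$ lies in $(0,1]$. By (2), $\kappa_m=1$ when the likelihood equation for $\tau^2$ holds. Now
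$$Z_S=\sqrt{\kappa_m}\sum_iw_i\frac{A_i-\pi}{\sqrt{\pi(1-\pi)}},\qquad w_i=\frac{\widetilde s_i}{(\sum_j\widetilde s_j^2)^{1/2}},$$
where the $w_i$ are fixed and $\sum_iw_i^2=1$. This proves (a).

For a sum of independent centered variables with total variance one, the distribution function differs from $\Phi$ by at most $0.56$ times the sum of the third absolute moments (Shevtsova, 2010). Here that sum is at most $\{\pi(1-\pi)\}^{-1/2}\sum_i|w_i|^3$. Applying this to both tails gives the first bound in (b). The second is Hoeffding's inequality for a weighted sum of independent signs. ∎

### A.3 Proof of Proposition 1

The maximizer $\widehat\gamma$ in the definition of $q$ satisfies $\widehat\gamma=t\sum_j\{Y_j-b^{(1)}(\widehat\eta_j)\}$. Implicit differentiation and the envelope theorem give
$$q'=\widehat\gamma/t,\qquad \partial_\mu\widehat\eta_j=\rho,\qquad\partial_t\widehat\eta_j=\rho q',\qquad q''=-W_2\rho,\qquad\partial_tq=\tfrac12(q')^2. \tag{6}$$

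**(a)** For one cluster, let $Q$ be the fixed-effects design matrix, $\widehat Y$ the vector of fitted means, and $W=\mathrm{diag}\{b^{(2)}(\widehat\eta_j)\}$. The working linear mixed model has covariance $V=W^{-1}+t\mathbf 1\mathbf 1^\top$ and residual vector
$$e=\widehat\gamma\mathbf 1+W^{-1}(Y-\widehat Y)=V(Y-\widehat Y).$$
Hence $\mathbf 1^\top V^{-1}e=q'$ and $\mathbf 1^\top V^{-1}\mathbf 1=-q''$. The PQL variance equation,
$$\sum_i\{(\mathbf 1^\top V_i^{-1}e_i)^2-\mathbf 1^\top V_i^{-1}\mathbf 1\}=0,$$
is therefore $\sum_i\{(q_i')^2+q_i''\}=0$. Also, the PQL information $Q^\top V^{-1}Q=Q^\top(W-t\rho W\mathbf 1\mathbf 1^\top W)Q$ is the negative Hessian of $q$ in the fixed effects.

By the uniform law of large numbers, the limit of the estimate satisfies $E\,q'(D;\mu_a,\zeta)=0$ for $a=0,1$. Since $q''<0$, this forces $\mu_0=\mu_1$. The limit also satisfies $E(q')^2=E(-q'')$. The Wald argument in A.1 uses only consistency, domination and the estimating equation for $\beta$. It therefore applies to $q$, with $\kappa=1$.

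**(b)** Let $g=\frac12\log\rho$. From (6),
$$g'=-\tfrac12tW_3\rho^2,\qquad g''=-\tfrac12tW_4\rho^3+t^2W_3^2\rho^4,\qquad\partial_tg=\tfrac12q''+q'g' .$$
Consequently,
$$(\ell_{\rm LA}')^2+\ell_{\rm LA}''-2\partial_t\ell_{\rm LA}=(g')^2+g''=\tfrac54t^2W_3^2\rho^4-\tfrac12tW_4\rho^3 .$$
The proof of Theorem 1(a) applies to $\ell_{\rm LA}$, and $E(\partial_t\ell_{\rm LA})=0$ at the maximizer. This gives the formula.

In the logistic model with success probability $p$, we have $b^{(4)}=p(1-p)\{1-6p(1-p)\}$, which is negative on $[0.22,0.78]$. ∎

## B Proofs of the converses

### B.1 A perturbation lemma

**Lemma 1.** *Let $\ell(O;\vartheta)$ satisfy the smoothness and domination conditions of Assumption 2(a) under a distribution $P$. Suppose that its expectation has a unique maximizer $\vartheta_0$, which is interior and has a negative definite Hessian. Let $\mathcal V\subset L^1(P)$ be a finite-dimensional space containing the constants and the scores at $\vartheta_0$, and let $R\in L^1(P)\setminus\mathcal V$.*

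*Then there is a bounded $w$ with $E(wR)=1$ and $E(wg)=0$ for all $g\in\mathcal V$. For small $\varepsilon>0$, $P^\varepsilon=(1+\varepsilon w)P$ is a probability distribution under which the hypotheses on $\ell$ hold with the same $\vartheta_0$.*

*Proof.* The space $\mathcal V$ is closed, so the Hahn–Banach theorem supplies $w\in L^\infty(P)$. Under $P^\varepsilon$, the expected criterion and its first two derivatives change uniformly by $O(\varepsilon)$, and the gradient at $\vartheta_0$ remains zero. For small $\varepsilon$, the Hessian therefore stays negative definite on a fixed ball around $\vartheta_0$, and the criterion outside that ball stays below its value at $\vartheta_0$. ∎

### B.2 Proof of Theorem 3

Theorem 1(b) shows that (iii) implies (ii), and clearly (ii) implies (i). We prove that (i) implies (iii).

For fixed $\lambda$ and any $g$ whose derivative is a Schwartz function, define
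$$T_0(g)=\int g''\,dG_\lambda,\qquad T_1(g)=\int g'\,dG_\lambda,\qquad T_{1+j}(g)=\partial_{\lambda_j}\int g\,dG_\lambda\quad(1\le j\le k).$$
All of these functionals annihilate constants. On Schwartz functions they are tempered distributions. For $T_{1+j}$ this follows from the Banach–Steinhaus theorem, since it is a pointwise limit of difference quotients of probability measures.

Write $f_D=f(D\mid\cdot,\psi)$. Applied to $f_D(\mu+\cdot)$, the functional $T_0$ gives $L''$, and $T_1,\dots,T_{k+1}$ give the derivatives of $L$ in $(\mu,\lambda)$.

**Step 1: validity forces an identity at each data point.** Fix $\theta$, and suppose that $R=s^2-h$ is not in the span of the constants and the scores under $P_\theta$. By Assumption 3(b), $R$ and the scores have mean zero, and Lemma 1 applies on any $\Theta$ with $\theta$ in its interior. Taking $P_0=P_1=P^\varepsilon$ gives a null distribution that satisfies Assumption 2 with maximizer $\theta$ and has $E(s^2-h)=\varepsilon>0$. This violates (i).

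Thus, under (i), $R$ is a linear combination of the scores. There is no constant term, because all means are zero.

In the linear model, $R$ and the scores for $(\mu,\lambda)$ depend only on $\overline Y$. The score for $\sigma^2$ is a function of $\overline Y$ plus $\sum_j(Y_j-\overline Y)^2/(2\sigma^4)$. The latter is nondegenerate and independent of $\overline Y$, so the coefficient of this score is zero.

In all three models we obtain
$$\Big\{T_0-\sum_{j=1}^{k+1}c_j(\theta)T_j\Big\}f_D(\mu+\cdot)=0\quad\text{for all }D\text{ and }\theta. \tag{7}$$
In the linear model, continuity in $\overline Y$ extends the identity from almost all $D$ to all $D$.

The scores are linearly independent, so at each $\theta$ there are $k+1$ data points at which they form an invertible matrix. By Cramer's rule, $c(\theta)$ is unique and continuous.

**Step 2: the identity holds for the mixing distribution.** Fix $\mu=0$, and fix $\sigma^2$ if present. Write $c(\lambda)$ for the resulting coefficients, and let $T=T_0-\sum_jc_j(\lambda)T_j$. We show that $T$ vanishes on Schwartz functions, using two facts.

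(F1) If a tempered distribution annihilates all translates of a Schwartz function whose Fourier transform has no real zero, then it is zero. Indeed, by the convolution theorem, its Fourier transform vanishes on compactly supported test functions, and these are dense.

(F2) Suppose that $g$ is holomorphic on the strip $|\mathrm{Im}\,z|<1$ and decays exponentially there, uniformly in $\mathrm{Im}\,z$. By Cauchy's estimates, $x\mapsto g(x+\cdot)$ is analytic into the Schwartz space. Its image under any tempered distribution is therefore real analytic in $x$.

*Linear model.* By (7), $T$ annihilates every translate of a Gaussian function, and (F1) applies.

*Poisson model.* By (7), $T$ annihilates $\exp(y\eta-ne^\eta)$ for $y=1,2,\dots$. It therefore annihilates $g(\eta)=\exp(\eta-ne^\eta)$ and all its derivatives. By (F2), it annihilates every translate of $g$. The Fourier transform of $g$ is $n^{-1-i\xi}\Gamma(1+i\xi)\ne0$, so (F1) applies.

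*Logistic model.* Here (7) gives only finitely many equations at each $\mu$, with coefficients that could depend on $\mu$. Let $p(\eta)=e^\eta/(1+e^\eta)$, and define
$$F_j(\mu)=T_j\{p(\mu+\cdot)\},\qquad0\le j\le k+1.$$
By Assumption 3(a), $F_j'(\mu)=T_j\{p'(\mu+\cdot)\}$. By (F2), each $F_j$ is analytic, with $F_j^{(l)}(\mu)=T_j\{p^{(l)}(\mu+\cdot)\}$.

The functions $f_D=p^y(1-p)^{n-y}$, $0\le y\le n$, span the polynomials in $p$ of degree at most $n$. The derivative $p^{(l)}$ is a polynomial in $p$ of degree exactly $l+1$. Since $n\ge k+2$, (7) gives
$$F_0^{(l)}(\mu)=\sum_{j=1}^{k+1}c_j(\mu,\lambda)F_j^{(l)}(\mu),\qquad l=0,\dots,k+1 .$$
The Wronskian of $F_0,\dots,F_{k+1}$ thus vanishes identically. Analytic functions with an identically zero Wronskian are linearly dependent (Bôcher, 1900). Hence $\sum_j\alpha_jF_j\equiv0$ for some constant vector $\alpha\ne0$.

Differentiating, we see that $\sum_j\alpha_jT_j$ annihilates every $p^{(l)}(\mu+\cdot)$. It also annihilates constants, and hence every $f_D(\mu+\cdot)$. Linear independence of the scores gives $\alpha_0\ne0$. Uniqueness in (7) then gives $\sum_j\alpha_jT_j=\alpha_0T$.

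So $T$ annihilates every translate of $p'$. The Fourier transform of $p'$ is $\Gamma(1+i\xi)\Gamma(1-i\xi)\ne0$, and (F1) applies.

**Step 3: integrating the identity.** Since $c$ is continuous, Peano's theorem gives a solution of
$$(\dot a,\dot\lambda)=\tfrac12c(\lambda)$$
on an interval $(-r_0,r_0)$, starting from any $(0,\lambda)$. Let $\nu_r$ be $G_{\lambda(r)}$ translated by $a(r)$. By Step 2 and the chain rule,
$$\frac{d}{dr}\int g\,d\nu_r=\frac12\int g''\,d\nu_r$$
for every Schwartz function $g$.

In particular, $r\mapsto\nu_r$ is weakly continuous, so its characteristic function $\chi_r(\xi)$ is jointly continuous. Taking $g(u)=\int e^{i\xi u}\omega(\xi)\,d\xi$, with $\omega$ smooth and compactly supported, gives
$$\int\omega(\xi)\Big\{\chi_r(\xi)-\chi_0(\xi)+\frac{\xi^2}2\int_0^r\chi_x(\xi)\,dx\Big\}d\xi=0 .$$
The expression in braces must vanish. Therefore $\chi_r(\xi)=\chi_0(\xi)e^{-r\xi^2/2}$ for $|r|<r_0$.

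For $r>0$, this is statement (iii). For $r<0$, it says that $G_\lambda=\nu_r*N(0,|r|)$, which gives the normal factor.

Steps 2 and 3 used (i) only through (7). If (iii) fails, then (7) fails at some $\theta_0$, and Step 1 supplies the asserted counterexamples. ∎

### B.3 Proof of Corollary 1

We first verify Assumption 3 for $n\ge2$. The parameter derivatives of $g(\mu+\tau U)$ have the form $U^jg^{(l)}(\mu+\tau U)$ with $l\ge1$. They are bounded uniformly in $U$ on compact parameter sets, which gives 3(a). Since the sample space is finite, only nonsingularity and identification remain.

Write $p$ and $p'$ for their values at $\mu+\tau U$. The distribution of the data determines $E(p)$ and $E(p^2)$ linearly.

If a combination $x\partial_\mu\ell+y\partial_\tau\ell$ vanishes identically, then
$$E\{(x+yU)p'\}=E\{(x+yU)pp'\}=0.$$
Suppose $y\ne0$, and let $p_*$ be the value of $p$ at $U=-x/y$. Then $(x+yU)(p-p_*)p'$ has mean zero and constant sign, and it vanishes at only one value of $U$. This contradicts nondegeneracy. So $y=0$, and then $x=0$.

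Next suppose that two parameter values, with probabilities $p$ and $\bar p$, give the same first two moments. If their scales are equal, monotonicity shows that their intercepts are equal. Otherwise $p$ and $\bar p$ cross at exactly one value of $U$, where both equal some $p_*$. Then $(\bar p-p)(\bar p+p-2p_*)$ yields the same contradiction.

**(a)** For $n=2$, the functions of $Y^+\in\{0,1,2\}$ with mean zero under $P_{\theta^*}$ form a two-dimensional space. The two scores span this space, and it contains $s^2-h$. Hence $E(s^2-h)=0$ under any distribution for which the scores have mean zero.

**(b)** A normal scale family is normal-closed. Conversely, if (i) holds, Theorem 3 at $\tau=1$ shows that the characteristic function $\chi$ of $U$ satisfies
$$\chi(\xi)e^{-r\xi^2/2}=e^{ia\xi}\chi(\tau_1\xi)$$
for some $r>0$, $\tau_1>0$ and $a$.

The case $\tau_1=1$ is impossible because $\chi\neq0$ near zero. If $\tau_1<1$, iteration gives $|\chi(\xi)|\ge e^{r\xi^2/2}$, which is also impossible. So $\tau_1>1$, and iterating $\chi(\xi)=\chi(\xi/\tau_1)\exp\{-ia\xi/\tau_1-r\xi^2/(2\tau_1^2)\}$ gives
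$$\chi(\xi)=\exp\Big\{-\frac{ia\xi}{\tau_1-1}-\frac{r\xi^2}{2(\tau_1^2-1)}\Big\}.$$
Thus $U$ is normal.

**(c)** In Step 1 of B.2, both $R$ and the scores are functions of $Y^+$, so we may replace $w$ by $E(w\mid Y^+)$.

The map $\bar w\mapsto E\{\bar w(\gamma)\mid Y^+\}$ sends the bounded functions onto the functions of $Y^+$. To see this, let $g(Y^+)$ be orthogonal to its range. Then $E\{g(Y^+)\mid\gamma\}$ is a polynomial in $p$ with infinitely many zeros, so $g=0$.

Hence $w=E\{\bar w(\gamma)\mid Y^+\}$ for some bounded $\bar w$ with mean zero. For small $\varepsilon$, $P^\varepsilon$ is then the logistic model with mixing distribution $(1+\varepsilon\bar w)G_\lambda$. ∎

### B.4 Proof of Theorem 4

**(a)** Under Assumption 2, the estimator has the usual M-estimator expansion (van der Vaart, 1998, Theorem 5.23). The information has diagonal entries $\pi_ah_a$ for the two intercepts and no cross term between them. Its cross term between $\mu_a$ and $\zeta$ is $\pi_ah_ac_a$, and $K$ is the Schur complement of the intercept block.

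Block inversion shows that the influence function of $\widehat\beta_A$ is
$$\frac{As}{\pi_1h_1}-\frac{(1-A)s}{\pi_0h_0}-z^\top u_A ,$$
and that $v_{\rm m}=\sum_a(\pi_ah_a)^{-1}+z^\top Kz$. Therefore
$$v-v_{\rm m}=\sum_a\frac{e_a}{\pi_ah_a^2}-2z^\top(d_1-d_0)+z^\top(\Sigma-K)z .$$
By (2), the equation for $\tau^2$ is $\pi_0e_0+\pi_1e_1=0$. Substituting $e_1=\pi_0(e_1-e_0)$ and $e_0=-\pi_1(e_1-e_0)$ gives (3).

**(b)** Write $t=\tau^2$. If $b$ is quadratic, then $h$ is nonrandom and free of $\mu$, and $\partial_ts$ is a nonrandom multiple of $s$. So $h_0=h_1$ and $c_0=c_1=0$, and (3) vanishes when $\pi=1/2$.

For the converse, we may take $f(D\mid\eta)=\exp\{Y^+\eta-nb(\eta)\}$. For $t>0$, all parameter derivatives of $L$ can be placed on the normal density. Hence $\partial_tL=L''/2$, and by Fubini's theorem all these derivatives integrate to zero over $D$.

**Step 1: domination.** Fix a compact $\Theta$ on which $t>0$, and let $C$ denote generic constants. Convexity gives $-nb(\eta)\le C(1+|\eta|)$, and restricting the integral to $|\eta|\le1$ gives $L\ge e^{-C(1+|Y^+|)}$. It follows that
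$$|\ell|\le C(1+|Y^+|^2),\qquad E_\theta\{e^{(\eta-\mu)^2/(4t)}\mid D\}\le e^{C(1+|Y^+|^2)} .$$
Jensen's inequality for the concave function $x\mapsto\log^j(e^j+x)$ now bounds each posterior moment of $\eta$ by a polynomial in $|Y^+|$. The derivatives of $\ell$ are polynomials in these moments.

By the growth condition, $E(e^{|Y^+|}\mid\eta)\le2\exp(Ce^{C|\eta|})$. The same Jensen inequality gives $E(|Y^+|^j\mid\eta)\le C_je^{jC|\eta|}$. So $Y^+$ has all moments under every member of the model, and Assumption 2(a) holds.

**Step 2: linear independence.** We use a classical property of the exponential kernel (Karlin and Studden, 1966). If $\omega$ is continuous and has at most $j$ zeros, then $\int e^{y\eta}\omega(\eta)\,d\eta$, assumed absolutely convergent, vanishes for at most $j$ values of $y$. Otherwise, some combination of the corresponding exponentials would change sign exactly where $\omega$ does, and its integral against $\omega$ could not be zero.

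Since $n\ge4$, no set of four points carries the distribution of $Y^+$. Taking $\omega$ to be $e^{-nb}$ times a difference of two normal densities shows that $(\mu,t)$ is identified. Taking $\omega$ to be $e^{-nb}$ times a normal density times a nonzero polynomial of degree at most four shows that $L',L'',L''',L''''$ are linearly independent. In particular, the information is nonsingular.

**Step 3: perturbation.** Let $(A,D)$ follow the working model at $(\mu_0,\mu_1,t)$, with information matrix $H$. Put
$$x=(x_0,x_1,x_t)^\top=H^{-1}(-1,1,0)^\top,\qquad R=x^\top(\nabla^2L/L)\,x,$$
where $L=L(D;\mu_A,t)$. Let $\mathcal V$ be spanned by $1$, $A$ and the three scores.

If $R\notin\mathcal V$, Lemma 1 gives a distribution $P^\varepsilon$ with the same maximizer and the same $\pi$. Under $P^\varepsilon$, the score covariance minus the expected negative Hessian equals $\varepsilon E(w\nabla^2L/L)$, and the expected negative Hessian is $H+O(\varepsilon)$. Hence $v-v_{\rm m}=\varepsilon+O(\varepsilon^2)>0$ for small $\varepsilon$. Validity therefore requires $R\in\mathcal V$.

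In arm $a$, this condition reads
$$x_a^2L''+x_ax_tL'''+\tfrac14x_t^2L''''=\alpha_aL+\bar\alpha_aL'+\delta L'',$$
with the same $\delta$ in both arms. Integrating over $D$ gives $\alpha_a=0$. Step 2 then gives $x_t=0$ and $x_0^2=x_1^2$.

Let $J(\mu,t)$ be the Fisher information for $\mu$ in one cluster. When $x_t=0$, the definition of $x$ gives $|x_a|=1/\{\pi_aJ(\mu_a,t)\}$. So
$$\pi_1J(\mu_1,t)=\pi_0J(\mu_0,t)\qquad\text{for all }\mu_0,\ \mu_1\text{ and }t>0 .$$
Setting $\mu_0=\mu_1$ gives $\pi=1/2$. It follows that $J(\mu,t)$ does not depend on $\mu$.

**Step 4: letting $t\to0$.** Integration by parts gives $s=E\{Y^+-nb^{(1)}(\eta)\mid D\}$. By Jensen's inequality,
$$J(\mu,t)\le nE\,b^{(2)}(\mu+\sqrt tZ).$$
The right side tends to $nb^{(2)}(\mu)$ by dominated convergence, using the conditional moment bound of Step 1.

Also, $L$ and $L'$ converge pointwise to $f(D\mid\mu)$ and its derivative. Fatou's lemma, applied to $(L')^2/L$, gives $\liminf_{t\to0}J(\mu,t)\ge nb^{(2)}(\mu)$.

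Hence $J(\mu,t)\to nb^{(2)}(\mu)$. So $b^{(2)}$ is constant, and $b$ is quadratic. ∎
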